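\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Consistency of regression on imputed scores\\ for partially observed functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A functional linear model can be fitted to incomplete curves by imputing the leading principal component scores and regressing the response on them. The available error bound for this estimator contains the imputation variance, which does not tend to zero. We determine when the method is consistent for Gaussian predictors. It is consistent for every covariance and every slope if and only if complete curves occur with positive probability. For Brownian motion observed on a random interval, under a mild condition on the endpoints, it is consistent for every slope if and only if the probability of observing the point $t$ is a Muckenhoupt $A_2$ weight. Uniformly distributed dropout violates this condition. In an explicit example, no sequence of truncation levels recovers the constant slope. The results concern scores computed from the true covariance. They carry over to an estimated covariance when the number of components grows slowly.
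\end{abstract}

{\bf Keywords:} Functional linear model; Partially observed functional data; Principal components; Muckenhoupt weight; Orthogonal polynomials.

\section{Introduction}

The slope of a functional linear model is often estimated by regressing the response on the first $m$ functional principal component (FPC) scores of the predictor. For complete curves this method attains the minimax rate (\cite{HH}). When a curve is recorded on only part of its domain, its scores have to be predicted. Predictors of scores and of missing parts were developed in \cite{Kraus} and \cite{KL} for fragments, and in \cite{YMWa} for sparse noisy measurements.

Wang, Lai, Jiang, Kong and Zhang \cite{Wang} proposed to insert the predicted scores into the least squares formula. Their bound for the squared error contains the sum of the conditional variances of the first $m$ scores. For fragments, this sum does not depend on the sample size and is nondecreasing in $m$. The bound therefore gives consistency only when the missing parts can be predicted without error. We ask for which observation patterns the estimator is in fact consistent.

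Related work does not settle this. The prediction error after reconstruction of the curves is studied in \cite{CDGH}, and the conditional laws of scores and responses in \cite{GDM}. For curves sampled at scattered points, \cite{YMWb} estimates the slope from a pooled cross-covariance, and \cite{YY1}, \cite{YY2} obtain minimax rates. We know of no earlier necessary and sufficient condition for regression on imputed scores.

In finite dimensions the answer is simple. Replacing covariates by their conditional expectations is regression calibration, which causes no asymptotic bias in a linear model (\cite{Carroll}). For curves, imputation makes the omitted scores correlated with the retained ones, and the estimator converges to an oblique projection of the slope. Seidman \cite{Seidman} showed that projections of this kind can diverge in ill-posed problems, and abstract criteria in terms of angles between subspaces are given in \cite{Kindermann}. Our task is to decide convergence from the law of the observation set.

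This paper makes three contributions. First, the method is consistent for all Gaussian predictors exactly when complete curves have positive probability. In that case the imputation variance can be removed from the error bound. Second, for Brownian motion complete curves are not needed, and the exact requirement is the $A_2$ condition on the coverage function. Third, for a family of dropout laws we compute the bias in closed form, and it diverges for the constant slope. We also show that these failures do not occur for noisy measurements whose design density is bounded above and below.

Section 2 describes the model and the estimators. Section 3 states the consistency results, and Section 4 gives the example. Section 5 contains a discussion. All proofs are in the Appendix.

\section{Functional Linear Model}

Let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ be the inner product and norm of $L^2[0,1]$, and consider
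\[
Y=\ip{\gamma}{X}+\epsilon .
\]
We observe $n$ independent copies of $(Y,O,X_O)$, where $X_O$ is the restriction of $X$ to a random set $O\subseteq[0,1]$. Write
\[
w(t)=\Pp(t\in O),\qquad p=\Pp(O=[0,1]).
\]
We call $w$ the coverage function. Our basic conditions are the following.

(C1) $X$ is a centered Gaussian process with continuous covariance. Its covariance operator $C$ has positive eigenvalues $\lambda_1>\lambda_2>\cdots$ with eigenfunctions $\phi_j$. The slope $\gamma$ lies in their closed span $\cH$. The error $\epsilon$ is $N(0,\sigma^2)$, $\sigma>0$, and is independent of $X$.

(C2) $O$ is a finite union of closed intervals of positive length, it is independent of $(X,\epsilon)$, and $w>0$ almost everywhere.

Let $P_m$ be the orthogonal projection onto $\cH_m=\operatorname{span}(\phi_1,\dots,\phi_m)$. Put $\gamma_j=\ip{\gamma}{\phi_j}$ and $\theta_m=\sum_{j>m}\gamma_j^2$. The completed curve is $\tilde X=\E(X\mid O,X_O)$, and the imputed scores are $\ip{\tilde X}{\phi_j}$. Regression on the first $m$ of them gives
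\begin{equation}\label{est}
\tilde\gamma_m=\mathop{\rm argmin}_{v\in\cH_m}\sum_{i=1}^n\bigl(Y_i-\ip{v}{\tilde X_i}\bigr)^2 .
\end{equation}

The estimator of \cite[Section 3.1]{Wang}, with the mean taken as known, is the plug-in version of \eqref{est}. Let $\hat C$ be a compact self-adjoint estimator of $C$ computed from the observed curves. Let $\Pi_i$ be multiplication by the indicator of $O_i$, and let $\rho>0$. Replace $\phi_j$ by the eigenfunctions of $\hat C$, and $\tilde X_i$ by the ridge completion of \cite{Kraus},
\[
\hat X_i=\Pi_iX_i+(I-\Pi_i)\hat C\Pi_i(\Pi_i\hat C\Pi_i+\rho I)^{-1}\Pi_iX_i .
\]
We denote the resulting least squares estimator by $\hat\gamma_m$.

Let $B=\E(\tilde X\otimes\tilde X)$ and $\|v\|_B^2=\ip{v}{Bv}$. Then $pC\le B\le C$ and $\E(Y\tilde X)=B\gamma$. The operator $B$ is injective on $\cH$. Indeed, if $\|v\|_B=0$, then $Cv$ vanishes on $O$ almost surely, so $\int(Cv)^2w=0$. Let $B_m$ be the restriction of $P_mB$ to $\cH_m$, and define
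\[
G_m=B_m^{-1}P_mB,\qquad \tau_m=\tr(B_m^{-1}).
\]
Thus $G_m\gamma$ is the point of $\cH_m$ closest to $\gamma$ in the norm $\|\cdot\|_B$. For complete curves $G_m=P_m$.

\section{Consistency of the Estimators}

Throughout, $m=m_n$ is a nonrandom sequence. We call $\tilde\gamma_m$ \emph{consistent at $\gamma$} if it is uniquely defined with probability tending to one and $\|\tilde\gamma_m-\gamma\|\to0$ in probability. We call the method \emph{consistent for all slopes} if some sequence $m_n$ makes it consistent at every $\gamma\in\cH$. For complete curves, any sequence that increases slowly enough does so.

\subsection{Partially Observed Curves with Arbitrary Covariance}

The first result reduces the problem to the study of $G_m$.

\begin{Theo}\label{red}
Suppose that (C1) and (C2) hold.

(a) The estimator $\tilde\gamma_m$ is consistent at $\gamma$ if and only if $\tau_m/n\to0$ and $G_m\gamma\to\gamma$. Whenever $\tau_m/n\to0$,
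\begin{equation}\label{stoch}
\|\tilde\gamma_m-G_m\gamma\|^2=O_p\bigl\{(1+\|G_m\gamma\|^2)\tau_m/n\bigr\}.
\end{equation}

(b) If $\rho=\rho_n\to0$ and $\|\hat C-C\|=o_p(\rho^2)$, there is a sequence $\bar m_n\to\infty$ such that, for every $\gamma\in\cH$,
\[
\max_{m\le\bar m_n}\|\hat\gamma_m-G_m\gamma\|\to0\quad\text{in probability.}
\]
\end{Theo}

A sequence $\rho_n$ as in (b) exists whenever $\hat C$ is consistent in operator norm. By dominated convergence, this covers the pairwise sample covariance used in \cite{Wang} as soon as $\Pp(s,t\in O)>0$ for almost all $(s,t)$.

Suppose that $\|G_m\|\to\infty$. By the Banach--Steinhaus theorem, for every sequence $m_n\to\infty$ the sequence $G_{m_n}\gamma$ is unbounded for a dense $G_\delta$ set of slopes. At these slopes $\tilde\gamma_{m_n}$ is inconsistent, and so is $\hat\gamma_{m_n}$ if $m_n\le\bar m_n$. A sequence that does not tend to infinity fails at every slope outside $\bigcup_m\cH_m$.

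\begin{Theo}\label{univ}
Fix a law of $O$ satisfying (C2). The method is consistent for all slopes under every covariance satisfying (C1) if and only if $p>0$. More precisely:

(a) If $p>0$, then $\|G_m\gamma-\gamma\|^2\le\theta_m/p$. If also $n^{-1}\sum_{j\le m}\lambda_j^{-1}\to0$, then
\[
\|\tilde\gamma_m-\gamma\|^2=O_p\Bigl(\theta_m+n^{-1}\sum_{j\le m}\lambda_j^{-1}\Bigr).
\]

(b) If $p=0$, there is a covariance satisfying (C1) for which $\|G_m\|\to\infty$.
\end{Theo}

When $O$ is an interval, the uniform pairwise coverage assumed in \cite{Wang} is equivalent to $p>0$, as the pair $(0,1)$ shows. For Gaussian predictors, their estimator is therefore consistent when $m$ and $1/\rho$ grow slowly enough. For curves with gaps, pairwise coverage does not suffice. Divide $[0,1]$ into $k\ge3$ equal cells and delete one at random. Every pair of points is then observed with probability at least $1-2/k$, yet (b) applies.

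\subsection{Partially Observed Brownian Motion}

For a given process, $p>0$ need not be necessary. We find the exact condition for Brownian motion, whose first two eigenpairs generate the first simulation of \cite{Wang}.

(C3) $X$ is standard Brownian motion and $O=[L,R]$.

Here $\cH=L^2[0,1]$, $\phi_j(t)=\sqrt2\sin\omega_jt$ and $\lambda_j=\omega_j^{-2}$, with $\omega_j=(j-1/2)\pi$. The lengths missing at the two ends have distribution functions
\[
F_0(x)=\Pp(L\le x),\qquad F_1(x)=\Pp(1-R\le x).
\]

(C4) For some $c_0>0$, $w(t)\ge c_0F_0(t)F_1(1-t)$ for $0<t<1$.

Condition (C4) holds whenever all the intervals contain a fixed point. In particular it holds for dropout, $O=[0,R]$, with no further condition on the law of $R$. It also holds when $L,R$ are the order statistics of two independent copies of a continuous variable, and for a window of fixed length placed uniformly.

\begin{Theo}\label{BM}
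Under (C1)--(C4), the following statements are equivalent.

(a) The method is consistent for all slopes.

(b) There is $K<\infty$ such that $\|G_m\gamma-\gamma\|^2\le K\theta_m$ for all $m$ and $\gamma$.

(c) The coverage function is a Muckenhoupt $A_2$ weight, that is,
\begin{equation}\label{A2}
\sup_I\Bigl(\frac1{|I|}\int_Iw\Bigr)\Bigl(\frac1{|I|}\int_I\frac1w\Bigr)<\infty,
\end{equation}
where $I$ ranges over the subintervals of $[0,1]$.

(d) There are $a\in(0,1)$ and $K<\infty$ such that $F_i(x)\le K(x/y)^aF_i(y)$ for $0<y\le x$ and $i=0,1$.

If they hold and $m^3/n\to0$, then $\|\tilde\gamma_m-\gamma\|^2=O_p(\theta_m+m^3/n)$. If (c) fails, then $\|G_m\|\to\infty$, and this conclusion does not require (C4).
\end{Theo}

Consider dropout with $\Pp(R\ge t)=(1-t)^\kappa$, $\kappa>0$, so that no curve is complete. The method is consistent for all slopes exactly when $\kappa<1$. In that range, if $|\gamma_j|=O(j^{-\beta})$ with $\beta>1/2$, the choice $m\asymp n^{1/(2\beta+2)}$ gives the squared error $O_p(n^{-(2\beta-1)/(2\beta+2)})$. This is the rate of \cite{HH} for complete curves. Uniform dropout, $\kappa=1$, is the first case that fails.

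The failure comes from the bias. The proof shows that $\tau_m=O(m^3)$, as for complete curves, whenever $1/w$ is integrable. Dropout with $F_1(x)=x(2-\log x)^2/4$ on $(0,1]$ has this property and violates (d).

\subsection{Curves Observed with Measurement Error}

For the second estimator of \cite{Wang}, the scores are conditional expectations given noisy measurements. Replace (C2) by the following condition.

(C5) We observe $X(t_l)+\varepsilon_l$, $l=1,\dots,N_0$, with $N_0$ fixed. The $\varepsilon_l$ are independent $N(0,\sigma_X^2)$ variables, $\sigma_X>0$. Each $t_l$ has a marginal density bounded above and away from zero on $[0,1]$. The four objects $X$, $\epsilon$, $(t_l)$ and $(\varepsilon_l)$ are independent.

Define $\tilde X$ by conditioning on the times and the measurements, and define $\tilde\gamma_m$, $B$ and $G_m$ as before.

\begin{Theo}\label{noise}
Under (C1) and (C5), there is $K<\infty$ with $\|G_m\gamma-\gamma\|^2\le K\theta_m$ for all $m$ and $\gamma$. If $n^{-1}\sum_{j\le m}\lambda_j^{-2}\to0$, then
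\[
\|\tilde\gamma_m-\gamma\|^2=O_p\Bigl(\theta_m+n^{-1}\sum_{j\le m}\lambda_j^{-2}\Bigr).
\]
\end{Theo}

The times of one subject may all lie in a short fragment. Thus, given the covariance, the method is always consistent under (C5), although it can fail when nearly the whole of each curve is observed exactly.

\section{An Explicit Example}

For one family of dropout laws the bias can be computed exactly. It is a polynomial extrapolation of the first few omitted coefficients.

\begin{Theo}\label{ex}
Let $X$ be Brownian motion and $O=[0,R]$, with $\Pp(R\ge t)=\cos^{2r}(\pi t/2)$ for an integer $r\ge1$. Put $\xi_j=j-1/2$. Let $q_m$ be the polynomial of degree at most $r-1$ such that $(-1)^j\xi_j^2q_m(\xi_j^2)=\gamma_j$ for $m<j\le m+r$. Then
\[
\ip{\gamma-G_m\gamma}{\phi_j}=(-1)^j\xi_j^2q_m(\xi_j^2),\qquad 1\le j\le m .
\]
For $\gamma\equiv1$ and $r\ge2$, as $m\to\infty$,
\[
\|G_m\gamma-\gamma\|^2\sim\frac{2\,m^{2r-3}}{\pi^2\{(r-1)!\}^2}\int_0^1x^4(1-x^2)^{2r-2}\,dx .
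\]
\end{Theo}

For $r=2$ the right side is $16m/(315\pi^2)$. Since also $\theta_m>0$ for every $m$, the bias is bounded away from zero over all $m$. By Theorem \ref{red}, in the model $Y=\int_0^1X+\epsilon$ the estimator $\tilde\gamma_{m_n}$ is inconsistent for every sequence $m_n$, even one chosen with knowledge of the slope. The plug-in estimator is inconsistent for every choice of $m\le\bar m_n$, including choices that depend on the data.

\section{Discussion}

The failures above are caused by truncating in the eigenbasis of $C$ while fitting in the norm of $B$. The data contain enough information. To see this, put $\hat B=n^{-1}\sum\tilde X_i\otimes\tilde X_i$ and $\hat g=n^{-1}\sum Y_i\tilde X_i$. Since $B$ is injective on $\cH$, $\gamma^{\alpha}=(B+\alpha I)^{-1}B\gamma$ tends to $\gamma$ as $\alpha\to0$. Moreover,
\[
(\hat B+\alpha I)^{-1}\hat g-\gamma^\alpha=(\hat B+\alpha I)^{-1}\{\hat g-B\gamma-(\hat B-B)\gamma^\alpha\}=O_p(\alpha^{-1}n^{-1/2}).
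\]
So ridge regression on the completed curves, with $\alpha\to0$ and $\alpha\sqrt n\to\infty$, is consistent under (C1) and (C2) alone.

Two questions remain open. We have not determined how fast $\bar m_n$ may grow, and we make no claim about the plug-in estimator beyond that range. Also, the $A_2$ criterion is proved only for Brownian motion. It would be of interest to know whether it holds for other Gaussian Markov processes, and what replaces it for smoother ones.

\section*{Appendix}

We write $\lesssim$ for an inequality up to a constant that depends only on the laws of $X$ and of the observation scheme. The first lemma is a standard type of argument for projection methods; compare \cite{Natterer}.

\begin{Lem}\label{sand}
If $c_1C^k\le B\le c_2C^k$ with $c_1,k>0$, then $\|G_m\gamma-\gamma\|^2\le(c_2/c_1)\theta_m$ and $\tau_m\le c_1^{-1}\sum_{j\le m}\lambda_j^{-k}$.
\end{Lem}

\textbf{Proof.} Put $h=(I-P_m)\gamma$ and $g=G_mh$, so that $G_m\gamma-\gamma=g-h$. Then
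\[
c_1\bigl(\ip{g}{C^kg}+\ip{h}{C^kh}\bigr)\le\|g-h\|_B^2\le\|h\|_B^2\le c_2\ip{h}{C^kh}.
\]
Hence $\lambda_m^k\|g\|^2\le(c_2/c_1-1)\lambda_{m+1}^k\|h\|^2$, which gives the first claim. The second follows by inverting $B_m\ge c_1C^k|_{\cH_m}$. \eop

The next four lemmas are used for Theorem \ref{BM}. Identify $x\in\mathbb R/2\mathbb Z$ with the point $\zeta=e^{i\pi x}$ of the unit circle $\mathbb T$, which carries normalized Lebesgue measure. Let $P_+$ be the orthogonal projection onto the Hardy space $H^2$, and let $P_-=I-P_+$.

\begin{Lem}[\cite{HMW}; \cite{Simon}, Chapters 1 and 2]\label{class}
Let $w$ be bounded and almost everywhere positive on $\mathbb T$. Let $\psi_k$ be the orthonormal polynomials of $L^2(w)$, and put $\psi_k^*(z)=z^k\overline{\psi_k(1/\bar z)}$ and $\mathcal K_N(z,z')=\sum_{k<N}\psi_k(z)\overline{\psi_k(z')}$.

(a) $P_+$ is bounded on $L^2(w)$ if and only if \eqref{A2} holds over all arcs. It is then also bounded on $L^2(1/w)$.

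(b) If $\log w\notin L^1$, the polynomials in $\zeta$ are dense in $L^2(w)$. If $\log w\in L^1$ and $D$ is the outer function with $|D|^2=w$ on $\mathbb T$, then $(1-z\bar z')D(z)\overline{D(z')}\mathcal K_\infty(z,z')=1$ for $|z|,|z'|<1$.

(c) $\mathcal K_N(z,z)$ is the maximum of $|f(z)|^2/\int|f|^2w$ over nonzero polynomials of degree less than $N$, and
\[
(1-z\bar z')\mathcal K_N(z,z')=\psi_N^*(z)\overline{\psi_N^*(z')}-\psi_N(z)\overline{\psi_N(z')}.
\]
\end{Lem}

Extend the coverage function evenly to $\mathbb T$. For $N\ge2$ let $\mathcal P_N$ be the Poisson kernel at radius $1-1/N$, so that $\mathcal P_N(y)\asymp N(1+N|y|)^{-2}$ for $|y|\le1$. Let $k_N$ be a Jackson kernel: an even nonnegative trigonometric polynomial of degree at most $N/2$, with integral one and $k_N(y)\lesssim N(1+N|y|)^{-4}$. When $1/w$ is integrable, put
\[
u_N=\mathcal P_N*(1/w),\qquad s_N=k_N*(1/w).
\]
Both are at least one, and $s_N\lesssim u_N$.

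\begin{Lem}\label{reg}
Under (C2)--(C4), conditions (c) and (d) of Theorem \ref{BM} are equivalent. If they hold, then \eqref{A2} holds over all arcs, $wu_N\lesssim1$, and there are functions $\Delta_N\ge0$ such that, for every arc $I$,
\begin{equation}\label{osc}
|ws_N-1|\le\Delta_N,\qquad \log(ws_N)\ge-\Delta_N,\qquad \int_I\Delta_N\lesssim\frac{\log(2+N|I|)}N .
\end{equation}
\end{Lem}

\textbf{Proof.} Since $w(t)\le\min\{F_0(t),F_1(1-t)\}$, both $F_i$ are positive on $(0,\infty)$. Condition (C4) then gives $w(t)\asymp F_0(t)$ and $w(1-t)\asymp F_1(t)$ on $(0,3/4]$.

Assume (c), and put $\Phi(x)=\int_0^x1/F_0$. For $x\le1/4$, \eqref{A2} on $[0,2x]$ gives $\Phi(x)\le Kx/F_0(x)$ for some $K>1$. Thus $(\log\Phi)'(x)\ge1/(Kx)$ almost everywhere, and for $y\le x\le1/4$,
\[
y/F_0(y)\le\Phi(y)\le(y/x)^{1/K}\Phi(x)\le K(y/x)^{1/K}x/F_0(x).
\]
This is (d) with $a=1-1/K$. Larger $x$ only changes the constant, and $F_1$ is treated in the same way.

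Now assume (d), and let $d(x)$ be the distance from $x$ to $\mathbb Z$. We claim that
\begin{equation}\label{ratio}
w(x)/w(y)\lesssim\{1+|x-y|/d(y)\}^a .
\end{equation}
By reflection and symmetry it suffices to take $x\in[0,1]$ and $0<y\le1/2$. Then $w(x)\le F_0(y+|x-y|)$, and (d) applies. Averaging \eqref{ratio} over $x,y\in I$ proves \eqref{A2} for all arcs, because $a<1$.

By \eqref{ratio},
\[
w(x)u_N(x)\lesssim1+\int N^{1-a}(1+N|y|)^{a-2}d(x-y)^{-a}\,dy .
\]
The regions $d(x-y)\ge1/N$ and $d(x-y)<1/N$ each contribute $O(1)$. Hence $wu_N\lesssim1$.

Put $\delta_y(x)=|w(x)-w(x-y)|/\min\{w(x),w(x-y)\}$, and let $\Delta_N(x)$ be the average of $\delta_y(x)$ against $k_N(y)$. The first two inequalities in \eqref{osc} follow from the triangle inequality and Jensen's inequality. For the third, we show that
\begin{equation}\label{shift}
\int_I\delta_y(x)\,dx\lesssim|y|\log(2+|I|/|y|).
\end{equation}
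By \eqref{ratio}, the set $d(x)\le2|y|$ contributes $O(|y|)$. Next consider the shell $2^k|y|<d(x)\le2^{k+1}|y|$, $k\ge1$, and its part closest to $0$. There $x$ and $x-y$ have the same sign, and their absolute values lie in $[2^{k-1}|y|,\,2^{k+2}|y|\wedge3/4]$. On this interval $w\gtrsim F_0(2^{k+2}|y|)$ by (d). Since $w(t)=\Pp(L\le t)-\Pp(R<t)$, the variation of $w$ on it is at most $2F_0(2^{k+2}|y|)$. So this part of the shell contributes $O(|y|)$, and so does the part closest to $1$. An arc $I$ meets $O\{\log(2+|I|/|y|)\}$ shells, which proves \eqref{shift}. Finally, integrate \eqref{shift} against $k_N$, using $2+|I|/|y|\le(2+N|I|)\{2+1/(N|y|)\}$. \eop

The main analytic step is a pointwise bound on $\psi_N$. The $A_2$ condition alone gives weighted $L^q$ bounds for some $q>2$ (\cite{AAD}), but not pointwise bounds, which can fail even when $w$ and $1/w$ are bounded (\cite{Denisov}). We use \eqref{osc} to control the quotient $\psi_N/\psi_N^*$. This quotient also plays a central role in the study of pointwise asymptotics in \cite{BD}.

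\begin{Lem}\label{point}
Under (C2)--(C4) and \eqref{A2}, $|\psi_N|^2=|\psi_N^*|^2\lesssim u_N$ on $\mathbb T$ for all $N\ge2$.
\end{Lem}

\textbf{Proof.} \emph{Step 1: the diagonal of the kernel.} Let $\delta(s)=s^{-1}\log(2+s)$, a decreasing function. Take $z$ with $N(1-|z|)\ge1$, and write $\delta=\delta(N(1-|z|))$. Let $\mathcal P[f](z)$ denote the Poisson integral. Summing \eqref{osc} over concentric arcs of lengths $2^k(1-|z|)$ gives $\mathcal P[\Delta_N](z)\le c\delta$.

Let $M=\lfloor N/2\rfloor$. By the Fej\'er--Riesz theorem, $s_N=|g|^2$ on $\mathbb T$ for a polynomial $g$ of degree at most $M$ with no zeros in the closed disc. The polynomial $f(\zeta)=g(\zeta)\{1-(\bar z\zeta)^M\}/(1-\bar z\zeta)$ has degree less than $N$. By \eqref{osc},
\[
\int|f|^2w\le\frac{(1+|z|^M)^2}{1-|z|^2}(1+c\delta),\qquad
|g(z)D(z)|^2=\exp\mathcal P[\log(ws_N)](z)\ge e^{-c\delta}.
\]
Also $|z|^M\lesssim\delta$. Lemma \ref{class}(b),(c) now give, with a larger $c$,
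\begin{equation}\label{diag}
0\le(1-|z|^2)|D(z)|^2(\mathcal K_\infty-\mathcal K_N)(z,z)\le c\delta .
\end{equation}

\emph{Step 2: moving along a radius.} Let $\Lambda\ge1$ be a large constant and $N\ge2\Lambda$. Fix $\zeta\in\mathbb T$. Let $k_*$ be the largest $k$ with $N2^{-k}\ge\Lambda$. For $0\le k\le k_*$ put
\[
z_k=(1-2^{-k})\zeta,\quad \delta_k=\delta(N2^{-k}),\quad \alpha_k=(D\psi_N^*)(z_k),\quad \beta_k=(D\psi_N)(z_k).
\]
The kernel $\mathcal K_\infty-\mathcal K_N$ is positive semidefinite, and $|1-z_k\bar z_{k-1}|\le3\cdot2^{-k}$. So \eqref{diag}, the Cauchy--Schwarz inequality and Lemma \ref{class} yield
\[
1-c\delta_k\le|\alpha_k|^2-|\beta_k|^2\le1,\qquad
|\alpha_k\bar\alpha_{k-1}-\beta_k\bar\beta_{k-1}-1|\le3c\delta_k .
\]
For large $\Lambda$ we have $c\delta_k\le1/2$, and hence $|\alpha_k|^2\ge1/2$. The identity
\[
|\alpha\beta'-\alpha'\beta|^2=|\alpha\bar\alpha'-\beta\bar\beta'|^2-(|\alpha|^2-|\beta|^2)(|\alpha'|^2-|\beta'|^2)
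\]
then shows that $|\beta_k/\alpha_k-\beta_{k-1}/\alpha_{k-1}|\lesssim\delta_k^{1/2}$. Also $|\beta_0|^2\le c\delta_0$, by \eqref{diag} at $z=0$. Therefore
\[
|\beta_{k_*}/\alpha_{k_*}|\lesssim\sum_{j\ge0}\delta(2^j\Lambda)^{1/2},
\]
with a constant that does not depend on $\Lambda$. Fix $\Lambda$ so large that the left side is at most $1/2$. Then $|\alpha_{k_*}|^2\le4/3$. Put $\varrho=1-2^{-k_*}$, so that $\varrho\ge1/2$ and $1-\varrho\asymp1/N$. By Jensen's inequality,
\[
|\psi_N^*(\varrho\zeta)|^2\le\tfrac43|D(\varrho\zeta)|^{-2}\le\tfrac43\mathcal P[1/w](\varrho\zeta)\lesssim u_N(\zeta).
\]

\emph{Step 3: passing to the circle.} Fix a smooth compactly supported function $\chi$ equal to one on $[0,1]$. Let $h_N$ be the trigonometric polynomial with coefficients $\varrho^{-k}\chi(k/N)$. Since $N\log\varrho$ is bounded, two summations by parts give $|h_N|\lesssim\mathcal P_N$. On $\mathbb T$ we have $\psi_N^*=h_N*\psi_N^*(\varrho\,\cdot)$, so $|\psi_N^*|^2\lesssim\mathcal P_N*u_N\lesssim u_N$. The finitely many $N<2\Lambda$ are covered by $u_N\ge1$. \eop

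Let $e_j(t)=\sqrt2\cos\omega_jt$, $j\ge1$. These functions form an orthonormal basis of $L^2[0,1]$. Let $V_m=\operatorname{span}(e_1,\dots,e_m)$. Denote the orthogonal projection onto $V_m$ by $S_m$ in $L^2[0,1]$, and by $Q_m^0$ in $L^2(w)$.

\begin{Lem}\label{proj}
Under (C2)--(C4) and \eqref{A2}, $\|Q_m^0f\|\lesssim\|f\|$ for $f\in L^2[0,1]$, and $\|v/u_{2m}\|\lesssim\|wv\|$ for $v\in V_m$.
\end{Lem}

\textbf{Proof.} We reduce the projection to $P_+$, following the method of \cite{Pollard}. By Lemma \ref{class}(c), the $L^2(w)$ projection onto the polynomials of degree less than $N$ is
\[
\mathcal Q_Nf=\psi_N^*P_+(\overline{\psi_N^*}wf)-\psi_NP_+(\overline{\psi_N}wf).
\]
The operator $P_+$ is bounded on $L^2(1/w)$ and commutes with translations. Since $u_N$ is an average of translates of $1/w$, $P_+$ is bounded on $L^2(u_N)$ uniformly in $N$. By duality the same holds on $L^2(1/u_N)$. Lemmas \ref{reg} and \ref{point} give
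\[
\|\mathcal Q_Nf\|\lesssim\|u_Nwf\|\lesssim\|f\|,\qquad \|u_N^{-1}\mathcal Q_Nf\|\lesssim\|wf\|.
\]
On $(-1,1)$, multiplication by $e^{i\omega_mx}$ maps the span of $\{e^{\pm i\omega_jx}:j\le m\}$ onto the polynomials in $\zeta$ of degree less than $2m$. Since $w$ is even, the $L^2(w)$ projection onto that span preserves real even functions. Hence $Q_m^0f=e^{-i\omega_mx}\mathcal Q_{2m}(e^{i\omega_mx}f)$ when $f$ is extended evenly, and both claims follow. \eop

\textbf{Proof of Theorem \ref{red}.} (a) Put $Z_i=P_m\tilde X_i$, $\hat B_m=n^{-1}\sum Z_i\otimes Z_i$ and $r_i=Y_i-\ip{G_m\gamma}{Z_i}$. Then $\E Z_ir_i=0$ and $\E\|B_m^{-1}Z_i\|^2=\tau_m$. Given $O_i$, the pair $(Z_i,r_i)$ is centered Gaussian, with
\[
\E(\|Z_i\|^2\mid O_i)\le\tr C,\qquad \E(r_i^2\mid O_i)\le2\E Y^2+2\lambda_1\|G_m\gamma\|^2 .
\]
A centered Gaussian vector $V$ satisfies $\E\|V\|^4\le3(\E\|V\|^2)^2$. Therefore
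\[
\E\|B_m^{-1}\hat B_m-I\|_{HS}^2\le\frac{3\tau_m\tr C}n,\qquad
\E\Bigl\|\frac1n\sum_iB_m^{-1}Z_ir_i\Bigr\|^2\le\frac{6\tau_m}n(\E Y^2+\lambda_1\|G_m\gamma\|^2).
\]
Since $\tilde\gamma_m-G_m\gamma=(B_m^{-1}\hat B_m)^{-1}n^{-1}\sum B_m^{-1}Z_ir_i$, this proves \eqref{stoch}. When $\tau_m/n\to0$, \eqref{stoch} gives $\|\tilde\gamma_m-G_m\gamma\|=o_p(1+\|G_m\gamma-\gamma\|)$. Consistency is then equivalent to $G_m\gamma\to\gamma$.

It remains to show that consistency forces $\tau_m/n\to0$. Changing the signs of all the $\epsilon_i$ preserves the law of the data. Subtracting the two estimators shows that $V=\hat B_m^{-1}n^{-1}\sum Z_i\epsilon_i$ tends to zero in probability. Given the $Z_i$, $V$ is centered Gaussian with mean squared norm $\sigma^2\tr(\hat B_m^{-1})/n$. By the Paley--Zygmund inequality, $\|V\|^2$ exceeds half this value with conditional probability at least $1/12$. So $\tr(\hat B_m^{-1})/n\to0$ in probability. The Cauchy--Schwarz inequality gives
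\[
\tau_m^2\le\tr(\hat B_m^{-1})\,\tr(B_m^{-1}\hat B_mB_m^{-1}),
\]
and the last factor has mean $\tau_m$. Hence $\tau_m/n\to0$.

(b) Let $X_i^\rho$ be $\hat X_i$ with $C$ in place of $\hat C$. If $\|\hat C-C\|\le\rho/2$ and $\rho\le1$, the resolvent identity gives $\|\hat X_i-X_i^\rho\|\lesssim\rho^{-2}\|\hat C-C\|\,\|X_i\|$. Given $O_i$, put $S=C^{1/2}\Pi_iC^{1/2}$, and let $\Theta$ project onto the closure of its range. Write $X_i=C^{1/2}\xi$ with a white noise $\xi$. Then $\tilde X_i=C^{1/2}\Theta\xi$, and
\[
X_i^\rho-\tilde X_i=(I-\Pi_i)C^{1/2}\{S(S+\rho I)^{-1}-\Theta\}\xi .
\]
The operator in braces is a self-adjoint contraction tending strongly to zero, and $C^{1/2}$ is Hilbert--Schmidt. By dominated convergence, $\E\|X_i^\rho-\tilde X_i\|^2\to0$. Thus $n^{-1}\sum\|\hat X_i-\tilde X_i\|^2\to0$ in probability.

Each eigenfunction of $\hat C$ also converges, up to sign, since the $\lambda_j$ are simple. Write $\hat\gamma_m=\hat G_m\gamma+\hat V_m$, where $\hat G_m$ and the noise term $\hat V_m$ do not depend on $\gamma$. For fixed $m$, the law of large numbers and the invertibility of $B_m$ give $\|\hat G_m-G_m\|+\|\hat V_m\|\to0$ in probability. A diagonal argument produces $\bar m_n$. \eop

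\textbf{Proof of Theorem \ref{univ}.} Part (a) follows from $pC\le B\le C$, Lemma \ref{sand} and Theorem \ref{red}.

For (b), we spread a component over many locations and mask it, so that losing one location hides it. The idea is that of secret sharing (\cite{Shamir}). Choose an interval $I_0$ of positive length with $\pi_0=\Pp(I_0\subseteq O)>0$. Let $\Psi$ be a continuous orthonormal wavelet supported in $[0,3]$ (\cite{Daub}). For each large $k$, consider the functions $2^{k/2}\Psi(2^kt-i)$, $0\le i\le2^k-3$. Choose one that is supported in $I_0$ and call it $b_k$. Call the others $a_{k1},\dots,a_{kM_k}$, where $M_k<2^k$.

Let $\Omega_k$ be the event that $O$ meets the support of every $a_{ki}$. Since $p=0$, the complement of $O$ almost surely contains an interval, so $\Pp(\Omega_k)\to0$. Put $\iota_k=\Pp(\Omega_k)+2^{-k}$ and $\eta_k=\iota_k^{1/4}$. Define
\[
\bar a_k=M_k^{-1/2}\sum_ia_{ki},\qquad f_k=\bar a_k\cos\eta_k+b_k\sin\eta_k,\qquad f_k'=-\bar a_k\sin\eta_k+b_k\cos\eta_k .
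\]
Give $f_k$ the eigenvalue $16^{-k}$ and $f_k'$ the eigenvalue $16^{-k}/17$. Let $\mathcal M_k$ be the orthogonal complement of $\bar a_k$ in the span of the $a_{ki}$. Give an orthonormal basis of $\mathcal M_k$ eigenvalues in $[4^{-k},2\cdot4^{-k}]$, keeping all eigenvalues distinct. Level $k$ contributes $O(2^{-k})$ to the covariance kernel in the uniform norm, so (C1) holds.

For large $m$, choose $k$ with $16^{-k-1}<\lambda_m\le16^{-k}$, and drop the subscript $k$. Then $f\in\cH_m$ and $f'\perp\cH_m$. Write $\mu=16^{-k}/17$ for the eigenvalue of $f'$.

We first bound $\|C^{-1}\bar a\|_B$. Given $O$, the variance of $\ip{C^{-1}\bar a}{\tilde X}$ is always at most $\ip{\bar a}{C^{-1}\bar a}\le1/\mu$. Outside $\Omega$, some $a_i$ vanishes on $O$. The function $a'=\bar a-\sqrt M a_i$ then belongs to $\mathcal M$, has squared norm $M-1$, and equals $\bar a$ on $O$. So $\ip{C^{-1}(\bar a-a')}{X}$ is independent of $X_O$ given $O$, and the same variance is at most $\ip{a'}{C^{-1}a'}\le8^k\le2^{-k}/\mu$. Hence $\|C^{-1}\bar a\|_B^2\le\iota/\mu$.

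The function $f'+(\mu/\sin\eta)C^{-1}\bar a$ is a multiple of $f$, so it lies in $\cH_m$. By the minimizing property of $G_m$, the residual $h=f'-G_mf'$ satisfies $\|h\|_B^2\le\mu\iota/\sin^2\eta$. On the other hand, $\ip bX$ is observed when $I_0\subseteq O$. With $y=\ip{G_mf'}{f}$, this gives
\[
\|h\|_B^2\ge\pi_0\frac{\ip{h}{Cb}^2}{\ip{b}{Cb}}\ge\frac{\pi_0\mu}{17}(\cos\eta-17y\sin\eta)^2 .
\]
As $m\to\infty$, we have $\eta\to0$ and $\iota/\sin^2\eta\to0$. Thus $17y\sin\eta\to1$, and $\|G_m\|\ge|y|\to\infty$. \eop

\textbf{Proof of Theorem \ref{BM}.} \emph{Step 1: the quadratic form.} Let $Jv(t)=\int_t^1v$, so that $J\phi_j=e_j/\omega_j$ and $\ip vX=\int_0^1Jv\,dX$. Then
\[
\ip v{\tilde X}=\frac{X(L)}L\int_0^LJv+\int_L^RJv\,dX,
\]
where the first term is zero if $L=0$. Let $\nu$ be the law of $L$ restricted to $(0,1]$. Define a contraction $W:L^2[0,1]\to L^2(\nu)$ by $Wf(l)=l^{-1/2}\int_0^lf$. The two terms above are independent given $O$, so
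\begin{equation}\label{form}
\|v\|_B^2=\int_0^1(Jv)^2w+\|WJv\|_{L^2(\nu)}^2 .
\end{equation}

\emph{Step 2: necessity of \eqref{A2}.} This step does not use (C4). Suppose that $\|G_m\|\le K$ along a sequence $m\to\infty$. We prove \eqref{A2}. This gives the last assertion of the theorem and, by the remarks after Theorem \ref{red}, the implication (a)$\Rightarrow$(c).

The Fourier coefficients of $w$ on $\mathbb T$ are $w_k=\int_0^1w(t)\cos(k\pi t)\,dt$. They are $O\{1/(1+|k|)\}$, because $w$ has bounded variation. By \eqref{form},
\[
\omega_i\omega_j\ip{\phi_i}{B\phi_j}=w_{i-j}+w_{i+j-1}+\ip{We_i}{We_j}_{L^2(\nu)},
\]
and the last term is at most $2/\omega_{i\vee j}$ in absolute value. For fixed integers $i$ and $k\ge0$, and for $1\le j\le m$, it follows that
\begin{equation}\label{entries}
\omega_m^2\ip{\phi_{m-i}}{B\phi_{m-k}}\to w_{i-k},\qquad
\omega_m^2|\ip{\phi_j}{B\phi_{m-k}}|\le c_k\Bigl(\frac1j+\frac1{m+1-j}\Bigr).
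\end{equation}

Fix real numbers $a_1,\dots,a_d$, and put $h_m=\sum_ia_i\phi_{m+i}$ and $g_m=G_mh_m$. The sequence $g_m$ is bounded, and $\|g_m\|_B\le\|h_m\|_B\to0$. Since $B$ is injective, $g_m\to0$ weakly. Along a subsequence, $\ip{g_m}{\phi_{m-i}}\to b_i$ for each $i\ge0$, where $\sum b_i^2\le K^2\sum a_i^2$.

Expand the normal equation $\omega_m^2\ip{g_m-h_m}{B\phi_{m-k}}=0$ in the basis $(\phi_j)$, and fix an integer $M$. The terms with $j\le M$ tend to zero, by weak convergence and \eqref{entries}. The terms with $M<j<m-M$ sum to $O(M^{-1/2})$, by \eqref{entries} and the Cauchy--Schwarz inequality. Letting $m\to\infty$ and then $M\to\infty$, we obtain
\[
\sum_{i\ge0}b_iw_{k-i}=\sum_{i=1}^da_iw_{k+i},\qquad k\ge0 .
\]
Thus for $f=\sum a_i\zeta^{-i}$ there is $b\in H^2$ with $P_+(wf)=P_+(wb)$ and $\|b\|\le K\|f\|$. The same holds for complex $a_i$, by taking real and imaginary parts. For $v\in H^2$ we get $\ip{wv}{f}=\ip{P_+(wv)}{b}$, and hence
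\begin{equation}\label{toep}
\|P_-g\|\le K\|P_+g\|\quad\text{for every $g$ in the closure of }wH^2 .
\end{equation}

The rest of this step is the argument of Helson and Szeg\H o \cite{HS}. If $\log w\notin L^1$, then $wH^2$ is dense in $L^2$, by Lemma \ref{class}(b) applied to $w^2$. This contradicts \eqref{toep}. So $w=|D|^2$ with $D$ bounded and outer. Since $D^2H^2$ is dense in $H^2$, the closure of $wH^2$ is $(\bar D/D)H^2$. On this space \eqref{toep} gives $\|P_-g\|\le\vartheta\|g\|$, where $\vartheta=K/\sqrt{1+K^2}<1$.

Let $f$ be a trigonometric polynomial and $f_\pm=P_\pm f$. Then $\bar Df_+\in(\bar D/D)H^2$ and $\bar Df_-\perp H^2$, so
\[
\Bigl|\int f_+\bar f_-w\Bigr|=|\ip{\bar Df_+}{\bar Df_-}|\le\vartheta\|f_+\|_{L^2(w)}\|f_-\|_{L^2(w)} .
\]
Hence $(1-\vartheta^2)\|f_+\|_{L^2(w)}^2\le\|f\|_{L^2(w)}^2$. Lemma \ref{class}(a) gives \eqref{A2}.

\emph{Step 3: reduction of sufficiency to two estimates.} Assume (c), which is equivalent to (d) by Lemma \ref{reg}. Let $Q_m$ be the orthogonal projection onto $V_m$ for the form $\int f^2w+\|Wf\|^2$. By \eqref{form}, $JG_m=Q_mJ$. For $h=(I-P_m)\gamma$,
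\[
\|G_mh\|\le\omega_m\|Q_mJh\|\le(\omega_m/\omega_{m+1})\|Q_m\|\,\|h\|,
\]
where $\|Q_m\|$ is the operator norm on $L^2[0,1]$. So $\|G_m\gamma-\gamma\|^2\le(1+\|Q_m\|^2)\theta_m$. For (b) it suffices to bound $\|Q_m\|$ over $m\ge2$.

Let $T$ be the positive definite operator $v\mapsto S_m(wv)$ on $V_m$, so that $Q_m^0f=T^{-1}S_m(wf)$. With $y=W(f-Q_mf)$, the normal equations give
\[
Q_mf=Q_m^0f+T^{-1}S_mW^*y,\qquad (I+WT^{-1}S_mW^*)y=W(I-Q_m^0)f .
\]
Since $WT^{-1}S_mW^*\ge0$, it follows that $\|Q_m-Q_m^0\|\le\|WT^{-1}S_m\|\,\|W(I-Q_m^0)\|$. Write $\bar F=F_0(1/m)$. By Lemma \ref{proj}, it remains to prove
\begin{equation}\label{two}
\|W(I-Q_m^0)\|^2\lesssim\bar F,\qquad\|WT^{-1}S_m\|^2\lesssim1/\bar F .
\end{equation}

\emph{Step 4: the first estimate in \eqref{two}.} Let $\|f\|=1$ and $g=(I-Q_m^0)f$. Then $\|g\|\lesssim1$ and $g\perp wV_m$. The range $l\le1/m$ contributes $O(\bar F)$ to $\|Wg\|^2$. For $l>1/m$, put $v_l=s_m\,S_{\lfloor m/2\rfloor}1_{[0,l]}$. This function lies in $V_m$, since $s_m$ is a cosine polynomial of degree at most $m/2$. We have $ws_m\lesssim1$ and $|\ip{1_{[0,l]}}{e_j}|\le\sqrt2/\omega_j$, so \eqref{osc} gives
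\[
\|1_{[0,l]}-wv_l\|^2\lesssim\int_0^l|1-ws_m|+\frac1m\lesssim\frac{\log(2+ml)}m .
\]
As $\int_0^lg=\ip{g}{1_{[0,l]}-wv_l}$, we get $|Wg(l)|^2\lesssim\log(2+ml)/(ml)$. Split the range of $l$ dyadically and use (d):
\[
\|Wg\|^2\lesssim\bar F+\sum_{k\ge0}(k+1)2^{-k}F_0(2^{k+1}/m)\lesssim\bar F\sum_{k\ge0}(k+1)2^{-k(1-a)}\lesssim\bar F .
\]

\emph{Step 5: the second estimate in \eqref{two}.} Let $\|f\|=1$ and $v=T^{-1}S_mf$. Then $wv=(Q_m^0)^*f$, so Lemma \ref{proj} gives $\|v/u_{2m}\|\lesssim1$. By the Cauchy--Schwarz inequality,
\[
\|Wv\|^2\lesssim\int\frac1l\int_0^lu_{2m}(t)^2\,dt\,\nu(dl).
\]
For $t>1/2$ we have $u_{2m}(t)\lesssim1/F_1(1-t)$ and $\Pp(L>t)\le F_1(1-t)$. These $t$ contribute $O(\int_0^{1/2}1/F_1)=O(1)$.

For $t\le1/2$ we have $u_{2m}(t)\lesssim1/F_0(t\vee m^{-1})$. This follows from $wu_{2m}\lesssim1$, since a shift by at most $1/m$ changes $u_{2m}$ by a bounded factor. The range $l\le1/m$ therefore contributes $O(1/\bar F)$. Choose $\eta\in(0,1)$ with $a(1+\eta)<1$. For $t\le l$, (d) gives
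\[
F_0(t\vee m^{-1})^{-2}\le\bar F^{\eta-1}F_0(t)^{-1-\eta}\lesssim\bar F^{\eta-1}(l/t)^{a(1+\eta)}F_0(l)^{-1-\eta}.
\]
So the range $l>1/m$ contributes at most a constant times
\[
\bar F^{\eta-1}\int_{(1/m,1]}F_0^{-1-\eta}\,dF_0\le\bar F^{\eta-1}\int_{\bar F}^\infty s^{-1-\eta}\,ds=\frac1{\eta\bar F}.
\]
This proves \eqref{two}, and hence (c)$\Rightarrow$(b).

\emph{Step 6: consistency and the rate.} The implication (b)$\Rightarrow$(a) follows from Theorem \ref{red} with $m_n\to\infty$ slowly. For $v\in\cH_m$, \eqref{form} gives
\[
\ip v{\phi_j}^2=\omega_j^2\ip{Jv}{e_j}^2\le2\omega_j^2\|v\|_B^2\int_0^1\frac1w .
\]
Taking the supremum over $\|v\|_B=1$ bounds $\ip{\phi_j}{B_m^{-1}\phi_j}$. Hence $\tau_m=O(m^3)$, and the rate follows from \eqref{stoch} and (b). \eop

\textbf{Proof of Theorem \ref{noise}.} Let $\Sigma$ be the covariance matrix of the measurements given the times. Its eigenvalues lie between $\sigma_X^2$ and $\sigma_X^2+N_0\sup_t\E X(t)^2$. For $\mathbf g=(Cv(t_1),\dots,Cv(t_{N_0}))^T$ we have
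\[
\|v\|_B^2=\E(\mathbf g^T\Sigma^{-1}\mathbf g)\asymp\E|\mathbf g|^2\asymp\|Cv\|^2 .
\]
Apply Lemma \ref{sand} with $k=2$. The proof of \eqref{stoch} is unchanged if we condition on the times instead of $O$. \eop

\textbf{Proof of Theorem \ref{ex}.} Here $W=0$. Put $g=\gamma-G_m\gamma$. By \eqref{form}, $\ip{Jg}{we_j}=0$ for $1\le j\le m$. Define $e_j$ and $\xi_j$ for all integers $j$ by the same formulas. Then $e_{1-j}=e_j$ and
\[
\cos^2(\pi t/2)\,e_j=(e_{j-1}+2e_j+e_{j+1})/4 .
\]
The function $v(\xi_j)=(-1)^j\ip{Jg}{e_j}$ on the half-integers is odd. The normal equations say that its centered difference of order $2r$ vanishes for $1-m\le j\le m$. So for $1-m-r\le j\le m+r$ it agrees with a polynomial of degree at most $2r-1$, which must be odd. Now $\ip g{\phi_j}=(-1)^j\pi\xi_jv(\xi_j)$ for $j\ge1$, and $\ip g{\phi_j}=\gamma_j$ for $j>m$. This proves the first formula.

For $\gamma\equiv1$ we have $\gamma_j=\sqrt2/(\pi\xi_j)$, so $q_m(\xi_{m+i}^2)\sim(-1)^{m+i}\sqrt2/(\pi m^3)$ for $1\le i\le r$. Also $\xi_{m+i}^2-\xi_{m+l}^2\sim2m(i-l)$ for $i\ne l$. Lagrange interpolation gives, uniformly in $x\in[0,1]$,
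\[
q_m(m^2x^2)=(-1)^{m-1}\frac{\sqrt2}{\pi m^3}\Bigl(\frac m2\Bigr)^{r-1}\Bigl\{(1-x^2)^{r-1}\sum_{i=1}^r\frac1{(i-1)!\,(r-i)!}+o(1)\Bigr\}.
\]
The sum equals $2^{r-1}/(r-1)!$. With $x=\xi_j/m$ and $j\le m$, we obtain
\[
\ip g{\phi_j}^2=\frac{2\,m^{2r-4}}{\pi^2\{(r-1)!\}^2}\bigl\{x^4(1-x^2)^{2r-2}+o(1)\bigr\}.
\]
Summing over $j\le m$ gives a Riemann sum for the stated integral. The remaining term $\theta_m=O(1/m)$ is negligible when $r\ge2$. \eop

\end{document}
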